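\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,dsfont}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\tb}{\textbf}
\newcommand{\ep}{\varepsilon}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\bb}{\bs{\beta}}
\newcommand{\hb}{\widehat{\bs{\beta}}}
\newcommand{\De}{\bs{\Delta}}
\newcommand{\w}{\bs{w}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathds{1}}
\newcommand{\pend}{\hfill$\blacksquare$}
\newcommand{\hd}[1]{\par\vskip 3mm\noindent\textbf{#1}~~}
\newcommand{\app}{\par\smallskip\noindent\textbf{Proof:} given in the Appendix.\pend}

\begin{document}
\title{Optimal error bounds for penalized least squares of\\ depth trimmed residuals regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penalized regression based on depth trimmed residuals (LST), or on least trimmed squares (LTS), has a high breakdown point. The known error bounds, however, do not tend to zero when the dimension $p$ exceeds the sample size $n$ and a fixed proportion of the data is trimmed. This article proves that the penalized LST with its default trimming constant $\alpha=1$ attains the minimax rate $\sigma^2s\log(\eu p/s)/n$ for an $s$-sparse parameter. So does the sparse LTS. The errors must be symmetric and strictly unimodal but need no moments. An adversary may alter any fraction $\ep$ of the data that is bounded away from one half. For random designs this costs $\sigma^2\{\ep^2\log(\eu/\ep)+\ep_x\}$, where $\ep_x$ is the fraction of altered covariate vectors, and no tuning of the penalized LST reduces the order of either term. A square-root version has the same guarantee without knowledge of $\sigma$ or $s$. The choice $\alpha=1$ is necessary: for every $\alpha>1$ the LST converges at the exact rate $n^{-1/3}$ in the Gaussian model of fixed dimension, and penalization does not restore the root-$n$ rate.

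\bigskip
\noindent\tb{Key words and phrases:} depth trimmed residuals, sparse least trimmed squares, finite sample prediction error bound, adversarial contamination, cube root asymptotics.

\medskip
\noindent\tb{Running title:} optimal bounds for depth trimmed regression
\end{abstract}

\section{Introduction}

\hd{Trimmed regression, the setting}
We work in the linear model
\[
y_i=\w_i'\bb_0+e_i,\qquad \w_i=(1,\bs{x}_i')'\in\R^p,\qquad i=1,\dots,n,\quad p\ge2,
\]
with design matrix $\bs X=(\w_1,\dots,\w_n)'$. Let $r_i=r_i(\bb)$ be the residuals of the observed data at $\bb$. Let Med be their median and MAD the median of the $|r_i-\mathrm{Med}|$. Depth trimming \cite{ZZ22} with a constant $\alpha\ge1$, by default $\alpha=1$, retains
\begin{equation}\label{I}
I(\bb)=\{i:\ |r_i-\mathrm{Med}|\le\alpha\,\mathrm{MAD}\}.
\end{equation}
Written without a quotient, this rule needs no separate convention when half of the residuals coincide. The LTS \cite{R84} instead lets $I(\bb)$ index $h\ge n/2$ smallest squared residuals. For either scheme put
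\begin{equation}\label{obj}
Q(\bb)=\frac1n\sum_{i\in I(\bb)}r_i^2,\qquad O_n(\bb)=Q(\bb)+\lambda_1\|\bb\|_1+\lambda_2\|\bb\|_2^2,\qquad \lambda_1,\lambda_2\ge0 .
\end{equation}
The minimizer $\hb$ is the lst-enet estimator of Zuo \cite{Z23} under the first scheme. Under the second, with $\lambda_2=0$, it is the sparse LTS of \cite{ACG13}.

\hd{Error bounds, the state of the art}
Theorem 5.1 of \cite{Z23} concerns uncontaminated data, $N(0,\sigma^2)$ errors, and a fixed design whose columns have norm at most $c_x$. For $\lambda_1\ge4c_x\sigma(2\sqrt p+\sqrt{2\log(2/\delta)})/n$ it states that, with probability at least $1-\delta$,
\begin{equation}\label{old}
\frac1n\sum_{i\in I(\hb)}\{\w_i'(\hb-\bb_0)\}^2\le2\lambda_1\sqrt p\,\|\bb_0\|_2+\lambda_2\|\bb_0\|_2^2+\frac{\sigma}{n}(q_2+N_d).
\end{equation}
(We normalize the left side by $n$, as in \cite{Z25}.) Here $q_2$ is of order $\sqrt n$, and $N_d=|I(\bb_0)\setminus I(\hb)|$. The intercept forces $c_x\ge\sqrt n$, so the first term is at least $16\sigma\|\bb_0\|_2\,p/\sqrt n$. It does not vanish when $p\ge\sqrt n$ and $\|\bb_0\|_2$ is fixed.

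The bounds for the sparse LTS pay for every trimmed point. The squared error bound of \cite{YLA} contains $(n-h)\log p/h$, and the bounds of \cite{SWS} also grow with the number of discarded points. The analysis of \cite{Z25} takes a union bound over all retained sets and needs $\lambda_1^2$ of order at least $\sigma^2n^{-1}\log\binom nh$. None of these gives consistency at a fixed trimming proportion. The asymptotics of the sparse LTS were left open in \cite{ACG13}.

More is known for other estimators. Under Gaussian assumptions and a small contamination fraction $\ep$, the minimax rate is $\sigma^2\{s\log(\eu p/s)/n+\ep^2\}$, attained by regression depth when $s$ is known \cite{G20}. Median-of-means estimators have $\ep$ in place of $\ep^2$ \cite{LL20}. Convex Huber-type estimators are optimal up to logarithms if only responses are altered \cite{DT19,T23,MNW}. In particular, the estimator of \cite{MNW} adapts to $s$ and $\sigma$, and it pays $\ep^2\log^2(1/\ep)$ for sub-Gaussian errors and small $\ep$.

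\medskip
Three questions arise. \tb{(i)} Can an estimator that discards half of the sample attain the sparse minimax rate? \tb{(ii)} What do outliers cost it, all the way up to the breakdown point? \tb{(iii)} Does the trimming constant $\alpha$ affect the rate?

This article contributes the following answers. (i) Theorem 3.1 replaces (\ref{old}) by bounds that are logarithmic in $p$, hold under contamination, and include the fast rate $\sigma^2s\log(\eu p/s)/n$. (ii) Theorems 4.1 and 5.2 give the exact order of the cost of outliers for random designs, and Theorem 4.1 removes the need to know $\sigma$ and $s$. (iii) Theorem 5.1 shows that the LST is rate optimal only for $\alpha=1$.

Section 2 links trimming to a bounded loss. Sections 3 and 4 treat fixed and random designs, and Section 5 gives the lower bounds. Section 6 discusses what remains open. The proofs are in the Appendix.

\section{Trimming and the clipped square loss}

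\hd{Assumptions}
An adversary who sees the whole sample replaces the points indexed by a set $\cO$, $|\cO|\le m$, with arbitrary points. It changes $\bs x_i$ for at most $m_x\le m$ of them. Put $\ep=m/n$ and $\ep_x=m_x/n$. The symbols $\w_i,e_i,\bs X$ always refer to the clean data, while $r_i,I,Q$ refer to the observed data. For the LST set $h=\lceil n/2\rceil$, so that $|I(\bb)|\ge h$ under both schemes.

\begin{itemize}
\item[\tb{(A1)}] The $e_i/\sigma$ are i.i.d.\ with a bounded, even density $f$ that is strictly decreasing on $[0,\infty)$.
\item[\tb{(A2)}] $m\le n-h-\zeta n$ for some fixed $\zeta\in(0,1/2)$.
\end{itemize}
The normal, Laplace, Student and Cauchy laws satisfy (A1). For the LST, (A2) allows $\ep$ arbitrarily close to $1/2$.

The function $Q$ can jump, so we do not presume that $\inf O_n$ is attained. From now on $\hb$ is \emph{any} point with $O_n(\hb)\le\inf O_n+\sigma^2/n$. The positive constants $c,C,A_0$ depend only on $f,\zeta,\alpha$, and $c,C$ may change between occurrences. For $\delta\in(0,1)$ we put $t=\log(8/\delta)$ and assume $t\le\zeta^2n/32$. Dividing the responses, $\bb$ and $\lambda_1$ by $\sigma$ reduces everything to $\sigma=1$. \emph{All lemmas and proofs take $\sigma=1$.}

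\hd{A decomposition of the objective}
Let $H(a)=P(|e_1|\le a)$ and $q=H^{-1}(1/2)$. Put $\tau=\alpha q$ for the LST and $\tau=H^{-1}(h/n)$ for the LTS, so that $q\le\tau\le C$. Define $\rho(r)=\min(r^2,\tau^2)$.

\hd{Lemma 2.1} For every $\bs r\in\R^n$ and $I\subset\{1,\dots,n\}$,
\begin{equation}\label{id}
\frac1n\sum_{i\in I}r_i^2=\frac1n\sum_{i=1}^n\rho(r_i)-\tau^2+\tau^2\frac{|I|}n+G(\bs r,I),
\end{equation}
where $nG(\bs r,I)=\sum_{i\in I}(r_i^2-\tau^2)_++\sum_{i\notin I}(\tau^2-r_i^2)_+\ge0$.

\smallskip\noindent\tb{Proof:} Use $r^2=\rho(r)+(r^2-\tau^2)_+$ on $I$ and $0=\rho(r)-\tau^2+(\tau^2-r^2)_+$ off $I$.\pend

\medskip
The link between trimming and the skipped-mean loss $\rho$ is classical; see, e.g., \cite{SO11,SWS}. Its use here is that $G\ge0$ everywhere, while $G$ is of \emph{second order} at $\bb_0$. No union bound over retained sets is then needed.

The \emph{retained interval} of $\bs r$ is $[\mathrm{Med}-\alpha\mathrm{MAD},\mathrm{Med}+\alpha\mathrm{MAD}]$ for the LST. For the LTS it is $[-d,d]$, where $d$ is the $h$th smallest $|r_i|$. Call $I$ \emph{compatible} with $\bs r$ if $|I|\ge h$, if $I$ contains every $i$ with $r_i$ interior to this interval, and if it contains no $i$ with $r_i$ outside the interval.

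\hd{Lemma 2.2} Assume (A1). Suppose that the empirical law of $r_1,\dots,r_n$ differs from the law of $e_1$ by at most $\eta\le1-h/n-\zeta/2$ on every interval. Then the endpoints of the retained interval are within $C\eta$ of $\pm\tau$, and every compatible $I$ satisfies
\[
G(\bs r,I)\le C\eta^2,\qquad c\le\frac1n\sum_{i\in I}r_i^2\le C .
\]
\app

\section{Finite sample prediction error bounds}

In this section $\bs X$ is fixed and its columns have Euclidean norm at most $c_x$. Write $\De=\bb-\bb_0$ and $u_i=\w_i'\De$. We bound three prediction errors:
\[
L_c=\frac1n\sum_{i=1}^n\min(u_i^2,\sigma^2),\qquad
L_k=\min_{|J|=k}\frac1n\sum_{i\in J}u_i^2,\qquad
L_D=\frac1n\sum_{i\in I(\bb)\setminus\cO}u_i^2 ,
\]
where $k=h-m-\lfloor\zeta n/2\rfloor\ge\zeta n/2$. Without contamination, $L_D$ is the left side of (\ref{old}). Set
\[
\ell(\bb)=L_c+L_k\ \text{ in general},\qquad \ell(\bb)=L_c+L_k+L_D\ \text{ for $N(0,\sigma^2)$ errors}.
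\]
As in \cite{BLT18}, the stochastic error is measured in a sorted $\ell_1$ norm,
\[
\|\De\|_*=\sum_{j=1}^p\omega_j|\Delta|_{(j)},\qquad\omega_j=\frac{c_x}n\sqrt{\log(\eu p/j)},\qquad|\Delta|_{(1)}\ge\dots\ge|\Delta|_{(p)} .
\]
Since $\sum_{j\le s}\log(\eu p/j)\le2s\log(\eu p/s)$, for $1\le s\le p$ we have
\begin{equation}\label{sorted}
\sum_{j\le s}\omega_j^2\le2s\,\omega_s^2,\qquad \|\De\|_*\le\omega_s\big(\sqrt{2s}\,\|\De\|_2+\|\De\|_1\big).
\end{equation}

\hd{Lemma 3.1} (i) Under (A1), with probability at least $1-\eu^{-t}$, for all $\De$,
\[
\frac1n\sum_{i=1}^n\{\rho(e_i-u_i)-\rho(e_i)\}\ge cL_c-C(\|\De\|_*+t/n).
\]
(ii) For normal errors and fixed $b>0$, with probability at least $1-\eu^{-t}$, for all $\De$,
\[
\frac1n\sum_{i=1}^n\min\{u_i^2,(|e_i|+b)^2\}\le C_b(L_c+\|\De\|_*+t/n).
\]
\app

\medskip
An adversary can create ties among the residuals at $\bb_0$, so it helps to compare with nearby points. Call $I_0$ a \emph{limit set} if $I(\bb^j)=I_0$ along some sequence $\bb^j\to\bb_0$. The set $I(\bb_0)$ is one example. Put $Q_0=n^{-1}\sum_{i\in I_0}r_i(\bb_0)^2=\lim_jQ(\bb^j)$.

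\hd{Lemma 3.2} Assume (A1)--(A2). The following holds with probability at least $1-3\eu^{-t}$, or $1-5\eu^{-t}$ if $\ell$ includes $L_D$. For all contaminations, all limit sets $I_0$ and all $\bb$, one has $c\le Q_0\le C$ and
\begin{equation}\label{basic}
c\,\ell(\bb)\le Q(\bb)-Q_0+C\Big\{\|\De\|_*+\ep^2+\ep_x+\frac1n\sum_{i\in\cO}\min(|u_i|,1)+\frac{t+(|I_0|-|I(\bb)|)_+}n\Big\}.
\end{equation}
\app

\medskip
The fast rate uses the restricted eigenvalue of the $k$-row submatrices of $\bs X$,
\[
\kappa_s^2=\min\Big\{\frac1n\sum_{i\in J}(\w_i'\bs v)^2:\ |J|=k,\ \|\bs v\|_2=1,\ \|\bs v\|_1\le12\sqrt s\Big\}.
\]
Put $N=0$ for the LST with $\alpha=1$ and for the LTS. For the LST with $\alpha>1$ put $N=(|I(\bb_0)|-|I(\hb)|)_+$. We can now state the main result.

\hd{Theorem 3.1} Assume (A1)--(A2). With probability at least $1-\delta$, the following hold for all contaminations and all choices of $\lambda_1,\lambda_2,\hb$.
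\begin{itemize}
\item[(i)] For an arbitrary design, if $\lambda_1\ge A_0\sigma\omega_1$, then
\[
\ell(\hb)\le C\Big\{\lambda_1\|\bb_0\|_1+\lambda_2\|\bb_0\|_2^2+\sigma^2\frac{t+m+N}n\Big\}.
\]
\item[(ii)] If $\bb_0$ has at most $s$ nonzero entries, $\kappa_s>0$, $\lambda_1\ge A_0\sigma\omega_s$ and $\lambda_2\|\bb_0\|_2\le\lambda_1\sqrt s$, then
\[
\ell(\hb)\le C\Big\{\frac{\lambda_1^2s}{\kappa_s^2}+\sigma^2\frac{t+m+N}n\Big\}.
\]
\end{itemize}
\app

\hd{Remarks 3.1}

\tb{(i)} In the setting of (\ref{old}), part (i) improves that bound for every $\alpha\ge1$, up to the constant factor. The required $\lambda_1$ has $\sqrt{\log(\eu p)}$ in place of $\sqrt p$. Further, $\|\bb_0\|_1\le\sqrt p\|\bb_0\|_2$, the term $q_2/n$ of order $n^{-1/2}$ becomes $t/n$, and $N\le N_d$. Lemma 5.2 of \cite{Z23} treats the retained sets as independent of the errors, which they are not. We make no use of it.

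\tb{(ii)} Take $\alpha=1$, $c_x=\sqrt n$ and $\lambda_1=A_0\sigma\omega_s$. Part (ii) then reads
\[
\ell(\hb)\le C\sigma^2\Big\{\frac{s\log(\eu p/s)}{\kappa_s^2\,n}+\frac{\log(8/\delta)+m}n\Big\}.
\]
The first term is the minimax rate for clean data \cite{BLT18}. The bound involves the number $m$ of outliers, and not the number $n-h$ of trimmed points. With $\lambda_2=0$ it needs no bound on $\bb_0$.

\tb{(iii)} For arbitrary designs no estimator avoids the term $\sigma^2m/n$. Let one column equal $\ep^{-1/2}$ on $m$ rows and zero elsewhere, and let $\bb_0$ have the single nonzero entry $\pm\sigma\sqrt\ep$ in that position. If those $m$ responses are reset to zero, both signs give the same data. Any estimate then has $L_c\ge\sigma^2\ep/2$ for one of the signs.

\section{Random designs and unknown scale}

Remarks 5.1 of \cite{Z23} name two limitations of (\ref{old}): the design is fixed and $\sigma$ is known. We remove both. Let $\bs\Sigma=E\w_1\w_1'$ and $\|\bs v\|_\Sigma^2=\bs v'\bs\Sigma\bs v$. Thus $\|\De\|_\Sigma^2$ is the untrimmed prediction error at a new point.

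\begin{itemize}
\item[\tb{(A3)}] The $\w_i$ are i.i.d.\ and independent of the errors. For some $K\ge1$, the matrix $\bs\Sigma$ has diagonal entries at most one and eigenvalues at least $K^{-2}$. Whenever $\|\bs v\|_\Sigma=1$ and $a>0$,
\[
E\exp\{(\w_1'\bs v)^2/K^2\}\le2,\qquad P(|\w_1'\bs v|\le a)\le Ka .
\]
\end{itemize}
Gaussian covariates satisfy the last display with a universal $K$. In this section constants may also depend on $K$, and $\omega_j$ is defined with $c_x=K\sqrt{2n}$.

\hd{Lemma 4.1} Assume (A3) and $t\le cn$. With probability at least $1-4\eu^{-t}$, for all $\De$,
\begin{align}
\|\De\|_\Sigma&\le C\big(\sqrt{L_k}+\|\De\|_*\big),\label{re}\\
\max_{|J|\le m}\frac1n\sum_{i\in J}|u_i|&\le C\Big\{\Big(\ep\sqrt{\log(\eu/\ep)}+\sqrt{t/n}\Big)\|\De\|_\Sigma+\|\De\|_*\Big\}.\label{top}
\end{align}
\app

\medskip
To adapt to $\sigma$ and $s$ we borrow the square root of \cite{BCW11} and the slope penalty of \cite{B15}, which were combined for other losses in \cite{D18,MNW}. Let $\widetilde\bb$ be any point at which
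\begin{equation}\label{sqrt}
\sqrt{Q(\bb)}+A\|\bb\|_*
\end{equation}
is within $\sigma/n$ of its infimum. This criterion is scale equivariant and involves none of $\sigma,s,m,\delta$.

\hd{Theorem 4.1} Assume (A1)--(A3), and use the LST with $\alpha=1$ or the LTS. Fix $A\ge A_0$, and let $c,C$ depend also on $A$. Let $\bb_0$ have at most $s$ nonzero entries, where $s\log(\eu p/s)+t\le cn$. With probability at least $1-\delta$, for all contaminations,
\begin{equation}\label{main}
\|\widetilde\bb-\bb_0\|_\Sigma^2\le C\sigma^2\Big\{\frac{s\log(\eu p/s)+\log(8/\delta)}n+\ep^2\log\frac\eu\ep+\ep_x\Big\}.
\end{equation}
The same bound holds for $\hb$ with $\lambda_1=A\sigma\omega_s$ and $\lambda_2\|\bb_0\|_2\le\lambda_1\sqrt s$.
\app

\hd{Remarks 4.1}

\tb{(i)} Since $\|\De\|_2\le K\|\De\|_\Sigma$, (\ref{main}) also bounds the estimation error.

\tb{(ii)} Compared with the adaptive bound of \cite{MNW}, (\ref{main}) saves a factor $\log(1/\ep)$, needs no error moments, allows leverage outliers, and holds for $\ep$ near $1/2$. On the other hand, \cite{MNW} does not assume symmetric unimodal errors, and its estimator solves a convex program.

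\section{Sharpness of the bounds}

This section concerns the LST in the Gaussian model. The dimension $p$ and the vector $\bb_0$ are fixed, the $(\bs x_i',e_i)'$ are i.i.d.\ $N(\bs 0,\bs I_p)$, and $n\to\infty$.

\hd{The trimming constant}
For $\alpha=1$ the count $|I|$ in (\ref{id}) is essentially constant. For $\alpha>1$ it fluctuates with $\bb$ like a random walk. This produces the sharp-edge effect of Kim and Pollard \cite{KP90}.

\hd{Theorem 5.1} Let $\alpha>1$ and $m=0$, and let $\bb_0$ have a nonzero slope coefficient.
\begin{itemize}
\item[(i)] One has
\[
\lim_{a\downarrow0}\ \limsup_{n\to\infty}P\big(\text{some $\lambda_1,\lambda_2\ge0$ admit a $\hb$ with }\|\hb-\bb_0\|_2\le an^{-1/3}\big)=0 .
\]
\item[(ii)] If $\lambda_1=\lambda_2=0$, then $\|\hb-\bb_0\|_2=O_P(n^{-1/3})$.
\end{itemize}
\app

\hd{The contamination terms}
The next result shows that both contamination terms of (\ref{main}) are attained by $\hb$.

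\hd{Theorem 5.2} Let $\alpha=1$, $p=2$ and $\bb_0=(0,1)'$. There are $c,\ep_0>0$ such that, for each fixed $\ep\in(0,\ep_0]$, an adversary altering at most $\ep n$ points can enforce either of the following, with probability tending to one and for all $\lambda_1,\lambda_2,\hb$ at once:
\begin{itemize}
\item[(i)] $\|\hb-\bb_0\|_2^2\ge c\,\ep$;
\item[(ii)] $\|\hb-\bb_0\|_2^2\ge c\,\ep^2\log(1/\ep)$, while altering responses only.
\end{itemize}
\app

\hd{Remarks 5.1}

\tb{(i)} For no $\alpha>1$ can $N$ be deleted from Theorem 3.1. Otherwise part (ii) of that theorem and (\ref{re}) would give the root-$n$ rate in fixed dimension, contrary to Theorem 5.1.

\tb{(ii)} Root-$n$ consistency and asymptotic normality of the LST are stated in \cite{ZZ22,Z22} for all $\alpha\ge1$. By Theorem 5.1 they fail for $\alpha>1$. The arguments there differentiate $Q$ with the retained set held fixed, and this misses the term $\tau^2|I|/n$ of (\ref{id}).

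\tb{(iii)} A bias of order $\sqrt\ep$ under leverage contamination is a known feature of estimators that depend only on residuals \cite{HS93,YZ93}. Theorem 5.2(i) confirms it for the penalized LST.

\section{Concluding discussions}

At $\alpha=1$, discarding half of the data costs the penalized LST only a constant factor relative to the sparse minimax rate. A larger $\alpha$ retains more points, yet slows the rate.

\hd{Limitations and future work}
(a) The results concern near-global minimizers, and give no guarantee for the approximate algorithm of \cite{Z23}. (b) The contamination terms in (\ref{main}) are sharp for this estimator, but exceed the Gaussian minimax term $\ep^2$. (c) We have not determined the exact high-dimensional rate for $\alpha>1$, or treated asymmetric errors.

\section*{Appendix: proofs of main results}

We use the following standard facts. The $\xi_i$ are independent random signs.
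\begin{itemize}
\item[(T1)] \emph{Symmetrization and contraction} \cite[Chapter 11]{BLM}. If $\phi(e,\cdot)$ is $L(e)$-Lipschitz and $\phi(e,0)=0$, then
$E\sup_{\bs u\in T}\sum_i\{\phi(e_i,u_i)-E\phi(e_i,u_i)\}\le2E\sup_{\bs u\in T}\sum_i\xi_iL(e_i)u_i$.
\item[(T2)] \emph{Functional Hoeffding inequality} \cite[Theorem 3.26]{W19}. Let $Z=\sup_gn^{-1}\sum_ig_i(e_i)$, where $g_i$ has range of length $l_i(g)$ and $\sup_gn^{-1}\sum_il_i(g)^2\le L^2$. Then $P(Z\ge EZ+x)\le\exp\{-nx^2/(4L^2)\}$.
\item[(T3)] \emph{Gaussian concentration} \cite[Theorem 5.6]{BLM}. An $L$-Lipschitz function of a standard normal vector exceeds its mean by $x$ with probability at most $\exp\{-x^2/(2L^2)\}$.
\item[(T4)] \emph{Generic chaining} \cite[Theorems 8.5.5 and 8.6.1]{V18}. Let $\bs0\in T$, $U(\bs0)=0$ and $\|U(\bs v)-U(\bs v^*)\|_{\psi_2}\le M\|\bs v-\bs v^*\|_\Sigma$. With probability at least $1-2\eu^{-x^2}$, $\sup_T|U|\le CM(E\sup_T\bs g'\bs v+x\,\mathrm{diam}_\Sigma T)$, where $\bs g\sim N(\bs0,\bs\Sigma)$.
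\item[(T5)] \emph{VC classes} \cite[Theorem 2.14.1]{VW}, \cite[Theorem 5.1]{BBL}. Let $\nu_n=P_n-P$, where $P_n$ is the empirical measure. For a class of sets of bounded VC dimension, all contained in a set $F$, one has $E\sup|\nu_n|\le C\sqrt{P(F)/n}$. Over the members of a VC class that have probability $O(n^{-1/2})$, one has $\sup|\nu_n|=O_P(n^{-3/4}\sqrt{\log n})$.
\end{itemize}
We also use $\sum_{j\ge1}\exp(-2^jt)\le\eu^{-t}$ for $t\ge1$, and the following bound in the style of \cite{BLT18}. If $E\exp(g_j^2/B^2)\le2$ for all $j$, with any dependence among the $g_j$, then
\begin{equation}\label{dual}
E\sup_{\|\De\|_*\le v}\bs g'\De\le\sqrt2\,Bnv/c_x .
\end{equation}
Indeed, let $W=p^{-1}\sum_j\exp(g_j^2/B^2)\ge1$. Then $|g|_{(j)}^2\le B^2\log(pW/j)\le B^2W\log(\eu p/j)$, and $E\sqrt W\le\sqrt2$. If $\bs g=\bs X'\bs z$, where the $z_i$ are independent and centered with bounded sub-Gaussian norms, one may take $B=Cc_x$.

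\hd{Proof of Lemma 2.2}

Let $F$ be the distribution function of $e_1$. The density is bounded below on compact sets. Hence $F^{-1}$ is Lipschitz on $[\zeta/2,1-\zeta/2]$ and $H^{-1}$ is Lipschitz on $[0,1-\zeta/2]$.

For the LST write $\mu=\mathrm{Med}$ and $d=\mathrm{MAD}$. At least half of the $r_i$ lie in $(-\infty,\mu]$, and at most half lie in $(-\infty,\mu)$. So $|F(\mu)-1/2|\le\eta$ and $|\mu|\le C\eta$. In the same way $|F(\mu+d)-F(\mu-d)-1/2|\le\eta$, which gives
\[
H^{-1}(1/2-\eta)-|\mu|\le d\le H^{-1}(1/2+\eta)+|\mu| .
\]
Thus $|d-q|\le C\eta$. For the LTS, $|H(d)-h/n|\le\eta$ gives $|d-\tau|\le C\eta$. This proves the claim on the endpoints.

It follows that $i$ contributes to $G$ only if $\big||r_i|-\tau\big|\le C\eta$. As $f$ is bounded, there are at most $C\eta n$ such indices, and each contributes at most $C\eta/n$. So $G\le C\eta^2$.

Finally, the retained $|r_i|$ are at most $C$. If $H(a)=\zeta/4$, at most $(1/2-\zeta/4)n$ of the $r_i$ lie in $[-a,a]$. Hence $n^{-1}\sum_{i\in I}r_i^2\ge a^2\zeta/4$.\pend

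\hd{Proof of Lemma 3.1}

(i) Let $g(e,u)=\rho(e-u)-\rho(e)$ and $\Gamma(u)=Eg(e_1,u)$. From $\rho(r)=\int_0^\tau2a\one(|r|>a)\,da$ we see that $\Gamma$ is even and that, for $u\ge0$,
\[
\Gamma(u)=\int_0^u\int_0^\tau2a\{f(a-v)-f(a+v)\}\,da\,dv .
\]
The integrand is nonnegative. For $v\le q/8$, restricting to $a\in[q/2,q]$ bounds the inner integral below by
\[
q\Big\{\int_{q/2-v}^{q/2+v}f-\int_{q-v}^{q+v}f\Big\}\ge2qv\{f(5q/8)-f(7q/8)\}.
\]
Also $g(e,u)\le(u^2-2eu)\one(|e|\le\tau)$. Hence, for a constant $\gamma>0$,
\begin{equation}\label{curv}
\gamma\min(u^2,1)\le\Gamma(u)\le u^2 .
\end{equation}

Put $Z(\De)=n^{-1}\sum_i\{\Gamma(u_i)-g(e_i,u_i)\}$, $V(\De)=L_c+M\|\De\|_*$ and $T_v=\{\De:V(\De)\le v\}$. The function $g(e,\cdot)$ is $2\tau$-Lipschitz. By (T1) and (\ref{dual}), $E\sup_{T_v}Z\le Cv/M$. Fix $M\ge1$ so that this is at most $\gamma v/8$. Since $|g(e,u)|\le C\min(|u|,1)$, (T2) applies with $L^2=Cv$ and gives
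\[
P\big(\sup_{T_v}Z\ge\gamma v/4\big)\le\eu^{-c_1nv}
\]
for a constant $c_1>0$. Take a union bound over $v_j=2^jt/(c_1n)$, $j\ge1$. Every $\De$ lies in some $T_{v_j}$ with $v_j\le\max\{v_1,2V(\De)\}$. So, with probability at least $1-\eu^{-t}$, one has $Z(\De)\le\gamma V(\De)/2+Ct/n$ for all $\De$. Together with (\ref{curv}) this proves (i).

(ii) Here constants may depend on $b$. Let $\phi(e,u)=\min\{u^2,(|e|+b)^2\}$ and
\[
F_v=\sup_{T_v}\Big\{\frac1n\sum_i\phi(e_i,u_i)\Big\}^{1/2}.
\]
The function $\phi(e,\cdot)$ is $2(|e|+b)$-Lipschitz, and $E\phi(e_1,u)\le C\min(u^2,1)$. The variables $\xi_i(|e_i|+b)$ are centered and sub-Gaussian, so (T1) and (\ref{dual}) give $EF_v^2\le Cv$. Moreover $F_v$ is an $n^{-1/2}$-Lipschitz function of $(e_1,\dots,e_n)$. By (T3), $F_v\le\sqrt{Cv}+\sqrt{2v}$ with probability at least $1-\eu^{-nv}$. A union bound over $v_j=2^jt/n$ finishes the proof as before.\pend

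\hd{Proof of Lemma 3.2}

By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{M90}, with probability at least $1-2\eu^{-t}$ the empirical law of the $e_i$ is within $\sqrt{2t/n}\le\zeta/4$ of their law on every interval. We work on this event and on that of Lemma 3.1(i).

\emph{Step 1: the error $L_c$.} The retained interval is continuous in $\bb$, so every limit set is compatible with the residuals at $\bb_0$. Lemma 2.2 applies to these residuals with $\eta=\ep+\sqrt{2t/n}$. It gives $c\le Q_0\le C$. With (\ref{id}) at $\bb$ and at $\bb_0$, it also gives
\[
Q(\bb)-Q_0\ge\frac1n\sum_i\{\rho(r_i(\bb))-\rho(r_i(\bb_0))\}-\tau^2\frac{|I_0|-|I(\bb)|}n-C\Big(\ep^2+\frac tn\Big).
\]
For $i\notin\cO$ the summand equals $g(e_i,u_i)$. If only the response was altered, then $r_i(\bb)=r_i(\bb_0)-u_i$, and the summand differs from $g(e_i,u_i)$ by at most $C\min(|u_i|,1)$. At the remaining indices, at most $m_x$ in number, it differs by at most $2\tau^2$.

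Let $B\ge0$ be the expression in braces in (\ref{basic}). By Lemma 3.1(i),
\[
cL_c\le\mathcal E:=Q(\bb)-Q_0+CB .
\]
Also $Q(\bb)\le\mathcal E+C$. It remains to show $L_k\le C\mathcal E$ and, for normal errors, $L_D\le C\mathcal E$.

\emph{Step 2: the error $L_k$.} If the $k$th smallest $|u_i|$ is at most one, then $L_k\le L_c$. Otherwise $L_c\ge(n-k)/n\ge\zeta$, so $\mathcal E\ge c$. Let $H(b_1)=1-\zeta/4$. At most $\lfloor\zeta n/2\rfloor$ errors have $|e_i|>b_1$. Hence at least $k$ indices in $I(\bb)\setminus\cO$ satisfy $u_i^2\le2r_i(\bb)^2+2b_1^2$. It follows that $L_k\le2Q(\bb)+2b_1^2\le C\mathcal E$.

\emph{Step 3: the error $L_D$.} For normal errors we add two events, each of probability at least $1-\eu^{-t}$. One is $\sum_ie_i^2\le9n$, by (T3). The other is that of Lemma 3.1(ii) with $b=(1+2\alpha)(b_1+1)$, reading $\alpha=1$ for the LTS.

If $L_c>\zeta/4$, then $\mathcal E\ge c$ and $L_D\le2Q(\bb)+18\le C\mathcal E$. Suppose $L_c\le\zeta/4$. The number of indices with $i\in\cO$, or $|e_i|>b_1$, or $|u_i|>1$ is at most $m+3\zeta n/4<n-h$. So more than $h$ residuals have modulus at most $b_1+1$. Thus $|\mathrm{Med}|\le b_1+1$ and $\mathrm{MAD}\le2(b_1+1)$, and under either scheme all retained residuals have modulus at most $b$. Therefore $|u_i|\le|e_i|+b$ on $I(\bb)\setminus\cO$. Lemma 3.1(ii) gives $L_D\le C(L_c+B)$. This is at most $C\mathcal E$ once the constant in the definition of $\mathcal E$ is increased by one.\pend

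\hd{Proof of Theorem 3.1}

Use Lemma 3.2 with $I_0=I(\bb_0)$ and $\bb=\hb$. For the LTS, $|I_0|=|I(\hb)|$. For the LST with $\alpha=1$, at most $n/2$ residuals at $\bb_0$ are interior to the retained interval. At most $m+2$ lie at its endpoints, because the $e_i$ are almost surely distinct. So $|I_0|-|I(\hb)|\le m+2$. In all cases, with $R=C(t+m+N)/n$ and a constant $C_0$,
\begin{equation}\label{pen}
c\,\ell(\hb)\le C_0\|\De\|_*+\lambda_1(\|\bb_0\|_1-\|\hb\|_1)+\lambda_2(\|\bb_0\|_2^2-\|\hb\|_2^2)+R .
\end{equation}
Take $A_0\ge2C_0$.

(i) We have $C_0\|\De\|_*\le\lambda_1\|\De\|_1\le\lambda_1(\|\hb\|_1+\|\bb_0\|_1)$. Insert this in (\ref{pen}).

(ii) Sparsity gives $\|\bb_0\|_1-\|\hb\|_1\le2\sqrt s\|\De\|_2-\|\De\|_1$. Also $\|\bb_0\|_2^2-\|\hb\|_2^2\le2\|\bb_0\|_2\|\De\|_2$. Hence the two penalty differences in (\ref{pen}) sum to at most
\begin{equation}\label{pen2}
4\lambda_1\sqrt s\,\|\De\|_2-\lambda_1\|\De\|_1 .
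\end{equation}
By (\ref{sorted}),
\[
c\,\ell(\hb)+\tfrac12\lambda_1\|\De\|_1\le5\lambda_1\sqrt s\,\|\De\|_2+R .
\]
If $\lambda_1\sqrt s\|\De\|_2\le R$, then $c\,\ell(\hb)\le6R$. Otherwise $\|\De\|_1\le12\sqrt s\|\De\|_2$, so that $\kappa_s^2\|\De\|_2^2\le L_k\le\ell(\hb)$. Then $c\,\ell(\hb)\le6\lambda_1\{s\,\ell(\hb)\}^{1/2}/\kappa_s$, and $\ell(\hb)\le C\lambda_1^2s/\kappa_s^2$.\pend

\hd{Proof of Lemma 4.1}

For a fixed $1$-Lipschitz $\phi$ let $U(\De)=n^{-1}\sum_i\{\phi(u_i)-E\phi(u_i)\}$. By (A3), $U$ satisfies the hypothesis of (T4) with $M=C/\sqrt n$. On $T=\{\|\De\|_\Sigma\le1,\ \|\De\|_*\le v\}$, (\ref{dual}) gives $E\sup_T\bs g'\De\le Cv\sqrt n$. So $\sup_T|U|\le Cv$ with probability at least $1-2\eu^{-nv^2}$. A union bound over $v_j^2=2^jt/n$, $j\ge1$, shows that with probability at least $1-2\eu^{-t}$,
\begin{equation}\label{U}
|U(\De)|\le C\big(\|\De\|_*+\sqrt{t/n}\big)\qquad\text{whenever }\|\De\|_\Sigma=1 .
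\end{equation}
Both claims are homogeneous in $\De$, so let $\|\De\|_\Sigma=1$.

For (\ref{re}) we follow the small-ball method \cite{M15}. Take $a=\zeta/(16K)$ and $\phi(u)=\min\{a,(2a-|u|)_+\}$. By (A3) and (\ref{U}), the fraction of indices with $|u_i|\le a$ is at most $\zeta/8+C(\|\De\|_*+\sqrt{t/n})$. As $t\le cn$, either $\|\De\|_*\ge c$ or this fraction is at most $\zeta/4$. In the second case $L_k\ge a^2\zeta/4$, because $k\ge\zeta n/2$.

For (\ref{top}) we may assume $m\ge1$. Take $a=K\sqrt{\log(\eu/\ep)}$ and $\phi(u)=(|u|-a)_+$. Then $E\phi(u_1)\le\int_a^\infty2\eu^{-x^2/K^2}dx\le K\ep$. Therefore $n^{-1}\sum_{i\in J}|u_i|\le\ep a+K\ep+U(\De)$, and (\ref{U}) applies.\pend

\hd{Proof of Theorem 4.1}

By Markov's inequality, a given column of $\bs X$ has squared norm above $2K^2n$ with probability at most $(2\eu^{-2})^n\le\eu^{-n}$. Since $\log p+t\le n$, the bound $c_x$ holds for all columns with probability at least $1-\eu^{-t}$. Apply Lemma 3.2 conditionally on $\bs X$, without $L_D$, and apply Lemma 4.1. The total failure probability is at most $8\eu^{-t}=\delta$.

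For the LTS take $I_0=I(\bb_0)$. For the LST we break ties. The law of $\w_1$ has no atom, since a vector orthogonal to an atom would violate (A3). So the $\w_i$ are almost surely distinct. Off finitely many hyperplanes of values of $\bb$, the residuals of the points with unaltered covariates are therefore distinct, and then $|I(\bb)|\le n/2+m_x+2$. Letting $\bb\to\bb_0$ through such values and passing to a subsequence gives a limit set with $|I_0|\le n/2+m_x+2$.

Write $z=\|\De\|_\Sigma$ and $\theta^2=\ep^2\log(\eu/\ep)+\ep_x+t/n$. By (\ref{basic}) and (\ref{top}), for all $\bb$,
\begin{equation}\label{b2}
cL_k\le Q(\bb)-Q_0+C_1(\|\De\|_*+\theta z+\theta^2),
\end{equation}
where $C_1$ does not depend on $A$. Put $\psi=2AK\omega_s\sqrt{2s}$ and $\Lambda=\psi z+1/n$. We claim that, for $A_0$ large, both estimators satisfy
\begin{equation}\label{claim}
Q-Q_0+(C_1+1)\|\De\|_*\le C(\Lambda+\Lambda^2),\qquad\|\De\|_*\le C(1+\Lambda),
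\end{equation}
with $Q$ and $\De$ evaluated at the estimator. The penalties are continuous, so the infimum of each criterion is at most its value at $\bb_0$ with $Q_0$ in place of $Q(\bb_0)$.

Consider $\hb$, and let $A\ge C_1+1$. Then (\ref{pen2}), (\ref{sorted}) and $\|\De\|_2\le Kz$ give $Q-Q_0+(C_1+1)\|\De\|_*\le C\Lambda$. Since $Q\ge0$ and $Q_0\le C$, both parts of (\ref{claim}) follow.

Consider $\widetilde\bb$. We argue as in \cite{BLT18}. Order the coordinates so that the first $s$ contain the support of $\bb_0$ with $|\beta_{0j}|$ decreasing, and the rest have $|\Delta_j|$ decreasing. Then $|\Delta_j|\ge|\Delta|_{(j)}$ for $j>s$. By the rearrangement inequality and (\ref{sorted}),
\[
\|\widetilde\bb\|_*\ge\sum_j\omega_j|\widetilde\beta_j|\ge\|\bb_0\|_*-\sum_{j\le s}\omega_j|\Delta_j|+\sum_{j>s}\omega_j|\Delta|_{(j)}\ge\|\bb_0\|_*+\|\De\|_*-2\omega_s\sqrt{2s}\,\|\De\|_2 .
\]
Hence $x:=\sqrt Q-\sqrt{Q_0}\le\Lambda-A\|\De\|_*$. Since $x\ge-\sqrt{Q_0}$, the second part of (\ref{claim}) follows. Moreover
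\[
Q-Q_0=x\sqrt{Q_0}+x\sqrt Q\le\sqrt{Q_0}\,(\Lambda-A\|\De\|_*)+\Lambda(\sqrt{Q_0}+\Lambda).
\]
As $Q_0\ge c$, we can choose $A_0$ with $A_0\sqrt{Q_0}\ge C_1+1$. This gives the first part.

Now (\ref{b2}) and (\ref{claim}) give $L_k+\|\De\|_*\le C(\Lambda+\Lambda^2+\theta z+\theta^2)$. Treating $\Lambda\le1$ and $\Lambda>1$ separately, the second part of (\ref{claim}) gives $\|\De\|_*^2\le C(\|\De\|_*+\Lambda^2)$. By (\ref{re}),
\[
z^2\le C(\psi z+\psi^2z^2+\theta z+\theta^2).
\]
The sample size condition makes $C\psi^2\le1/2$. So $z\le C(\psi+\theta)$, which is (\ref{main}).\pend

\hd{Proof of Theorem 5.1}

Write $\De=(\Delta_1,\bs b')'$, let $|\cdot|$ be the Euclidean norm, and let $\varphi$ be the standard normal density. Put $z_b=(e-\bs b'\bs x)/(1+|\bs b|^2)^{1/2}$, which is standard normal for every $\bs b$. Let $\mu_b$ and $d_b$ be the Med and MAD of its $n$ sample values $z_{b,i}$. Then $I(\bb)=\{i:|z_{b,i}-\mu_b|\le\alpha d_b\}$. All $O_P$ and $o_P$ terms below are uniform in $\bs b$.

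\emph{Step 1: expansion of the count.} The slabs $\{z_b\in J\}$, with $J$ an interval, form a VC class. By (T5) and Lemma 2.2, $\mu_b$ and $d_b-q$ are $O_P(n^{-1/2})$, and the term $G$ for the $z_{b,i}$ is $O_P(1/n)$. For $a\in\{1,\alpha\}$, the second part of (T5) and a Taylor expansion give
\[
P_n(|z_b-\mu_b|\le ad_b)=P_n(|z_b|\le aq)+2a\varphi(aq)(d_b-q)+o_P(n^{-2/3}).
\]
The terms linear in $\mu_b$ cancel by symmetry. For $a=1$ the left side is $1/2+O(1/n)$, because almost surely no hyperplane contains more than $p$ sample points. Solve that equation for $d_b-q$ and substitute in the one for $a=\alpha$. This gives
\[
\frac{|I(\bb)|}n=H(\tau)+\nu_n\chi_b+o_P(n^{-2/3}),\qquad
\chi_b=\one(|z_b|\le\tau)-\frac{\alpha\varphi(\tau)}{\varphi(q)}\one(|z_b|\le q).
\]

\emph{Step 2: expansion of $Q$.} Let $S_b=n^{-1}\sum_{i\in I(\bb)}z_{b,i}^2$, $T_b=n^{-1}\sum_{i\in I(\bb)}z_{b,i}$ and $S=Ee^2\one(|e|\le\tau)>0$. By (\ref{id}),
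\[
S_b=S+\nu_n\rho(z_b)+\tau^2\nu_n\chi_b+o_P(n^{-2/3}).
\]
The functions $\rho(z)$ and $z\one(|z|\le\tau)$ have bounded variation. The sets $I(\bb)$ and $\{i:|z_{b,i}|\le\tau\}$ differ in $O_P(\sqrt n)$ indices. So (T5) gives $S_b=S+O_P(n^{-1/2})$ and $T_b=O_P(n^{-1/2})$. We have
\[
Q(\bb)=(1+|\bs b|^2)S_b-2\Delta_1(1+|\bs b|^2)^{1/2}T_b+\Delta_1^2|I(\bb)|/n ,
\]
and the middle term has modulus at most $\Delta_1^2/4+4(1+|\bs b|^2)T_b^2$. In particular $Q(\bb)\ge(1+|\bs b|^2)\{S-O_P(n^{-1/2})\}+\Delta_1^2/4$. Comparing with $Q(\bb_0)=S+O_P(n^{-1/2})$ shows that the unpenalized estimator has $|\De|=O_P(n^{-1/4})$.

Now let $|\De|\le n^{-1/5}$. The difference $z_b-e$ is a linear form in $(\bs x,e)$ with coefficient norm at most $|\bs b|$. Symmetrization and contraction give $\nu_n\{\rho(z_b)-\rho(e)\}=O_P(n^{-7/10})$. Put $W_n(\bs b)=\tau^2\nu_n(\chi_b-\chi_0)$. Then on this ball
\begin{equation}\label{exp}
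c|\De|^2-o_P(n^{-2/3})\le Q(\bb)-Q(\bb_0)-W_n(\bs b)\le C_2|\De|^2+o_P(n^{-2/3}).
\end{equation}
If $|\bs b|\le r\le1$, an indicator in $\chi_b$ can differ from the one in $\chi_0$ only when $|e|$ is within $r(|\bs x|+\tau)$ of $q$ or $\tau$. That event has probability at most $Cr$. By (T5),
\begin{equation}\label{mod}
E\sup_{|\bs b|\le r}|W_n(\bs b)|\le C\sqrt{r/n}.
\end{equation}

\emph{Step 3: part (ii).} Apply Markov's inequality and (\ref{mod}) on the shells $2^jM\le n^{1/3}|\De|<2^{j+1}M$, $j\ge0$, within the ball. The probability that $|W_n(\bs b)|\ge c|\De|^2/2$ somewhere on them is at most $C\sum_j(2^jM)^{-3/2}$. With (\ref{exp}) and $M\to\infty$, this proves (ii).

\emph{Step 4: part (i).} Let $\bs b_0\ne\bs0$ be the slope vector of $\bb_0$. For $v\ge0$ put $\bs b(v)=-vn^{-1/3}\bs b_0$ and $B_n(v)=n^{2/3}W_n(\bs b(v))$. Because $\alpha>1$, the step function defining $\chi_b$ has nonzero jumps at four distinct points, $\pm q$ and $\pm\tau$. For $v\ne v^*$, a given jump point $y$ separates $z_{b(v)}$ from $z_{b(v^*)}$ with probability
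\[
(1+o(1))\,\varphi(y)\,E|\bs b_0'\bs x|\;|v-v^*|\,n^{-1/3}.
\]
Two jump points do so at once with probability $o(n^{-1/3})$. Hence $\mathrm{Var}\{B_n(v)-B_n(v^*)\}\to\varsigma^2|v-v^*|$ for some $\varsigma>0$. Each $B_n(v)$ is a sum of i.i.d.\ centered terms bounded by $Cn^{-1/3}$, and $B_n(0)=0$. By Lindeberg's theorem the finite-dimensional laws of $B_n$ converge to those of $\varsigma B$, where $B$ is standard Brownian motion.

By the law of the iterated logarithm, $C_2|\bb_0|^2v^2+\varsigma B(v)$ is almost surely negative at some rational $v\in(0,1]$. Given $\eta>0$, there are therefore $0<v_1<\dots<v_J\le1$ and $\gamma>0$ such that its minimum over the $v_j$ is below $-3\gamma$ with probability at least $1-\eta$. Put $\bb^j=(1-v_jn^{-1/3})\bb_0$. By (\ref{exp}) and (\ref{mod}), outside an event of probability $\eta+C\sqrt a/\gamma+o(1)$,
\[
\min_jQ(\bb^j)\le Q(\bb_0)-2\gamma n^{-2/3},\qquad\inf_{|\De|\le an^{-1/3}}Q(\bb)\ge Q(\bb_0)-\gamma n^{-2/3}.
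\]
Let $a\le v_1\min\{|\beta_{0l}|:\beta_{0l}\ne0\}$. Every $\bb$ with $|\De|\le an^{-1/3}$ then has $|\beta_l|\ge|\beta^j_l|$ for all $l$ and $j$. Its penalty is thus at least that of $\bb^j$, whatever $\lambda_1$ and $\lambda_2$ are. So $O_n(\bb)\ge\inf O_n+\gamma n^{-2/3}$, and for large $n$ no such $\bb$ qualifies as $\hb$. Let $a\downarrow0$ and then $\eta\downarrow0$.\pend

\hd{Proof of Theorem 5.2}

Here $\tau=q<1$. Choose $a$ with $P(|x|>a)=\ep/2$, so that $a\ge1$ for small $\ep$. The adversary alters the points with $|x_i|>a$. With probability tending to one there are at most $\ep n$ of them; otherwise it alters nothing. Let $M(\bb)$ be the expectation of $\rho(r_1(\bb))$ when all such points are altered. For each of two alterations we find $b$ with $b^2\le\ep$ such that $\bb^*=(0,1-b)'$ satisfies
\begin{equation}\label{gap}
M(\bb)-M(\bb^*)\ge b^2/2\qquad\text{whenever }\|\De\|_2\le b/16 .
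\end{equation}

(i) Let $b^2=\tau^2\ep/4$, and move the altered points to $x=4/b$, $y=(1-b)x$. Their residuals are zero at $\bb^*$ and exceed $\tau$ in modulus throughout the ball. Applying (\ref{curv}) to the other points gives $M(\bb)-M(\bb^*)\ge\tau^2\ep/2-b^2=b^2$.

(ii) Let $\nu=E|x|\one(|x|>a)=2\varphi(a)$, which is of exact order $\ep\sqrt{\log(1/\ep)}$, and let $b=\tau\nu/2$. Give the altered points the responses $x_i-(\tau/2)\,\mathrm{sign}(x_i)$. Their squared residuals are $\tau^2/4$ at $\bb_0$ and $(\tau/2-b|x_i|)^2$ at $\bb^*$. With (\ref{curv}), this gives $M(\bb^*)-M(\bb_0)\le b^2-\tau b\nu=-b^2$. In the ball, altered points have $|u_i|\le b|x_i|/8$. Since $\rho$ is $2\tau$-Lipschitz and $\Gamma\ge0$, we get $M(\bb)-M(\bb_0)\ge-\tau b\nu/4=-b^2/2$. This proves (\ref{gap}).

In both cases, (\ref{id}) and the uniform law of large numbers give $Q(\bb)\ge M(\bb)-\tau^2/2-o_P(1)$ uniformly on the ball. Before alteration the residuals at $\bb^*$ are $N(0,1+b^2)$. So, with probability tending to one, the observed ones satisfy the hypothesis of Lemma 2.2 with $\eta=C\ep$. They can be tied only at zero, which for small $\ep$ is not an endpoint of the retained interval. Hence $|I(\bb^*)|\le n/2+2$, and
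\[
Q(\bb^*)\le M(\bb^*)-\tau^2/2+C\ep^2+o_P(1).
\]
For small $\ep$ we have $C\ep^2\le b^2/4$ in both cases. The penalty at $\bb^*$ is no larger than anywhere in the ball. By (\ref{gap}), with probability tending to one, $O_n\ge O_n(\bb^*)+b^2/8$ on the ball for all $\lambda_1,\lambda_2$. Thus $\|\hb-\bb_0\|_2>b/16$.\pend

\end{document}
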